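# Significant Anatomy Detection With Convex Pairwise Penalties: A Sharp Threshold and an Optimal Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse classifiers are used to locate the anatomy that separates two populations, and experiments favor a combination of $l_1$, $l_2$ and total variation (TV) penalties. We prove that this combination minimizes, to first order, the number of subjects at which detection begins, within an infinite-dimensional class of convex penalties. The images are three-dimensional and Gaussian, with stationary finite-range correlation. The true region has a fixed shape and occupies $m^{\gamma+o(1)}$ of the $m$ voxels, $0<\gamma<1$, and the Bayes error tends to zero. The detected region is the set of nonzero coefficients. The competing penalties are translation-invariant sums of even convex functions of voxel values and of differences on a fixed stencil, with equal slopes at zero for the six nearest neighbors and no larger slope for other pairs. We determine a threshold $n^*$ in terms of a Cheeger constant and the noise covariance. Below it, the Dice score tends to zero for all these penalties and all convex losses simultaneously, even if they are chosen after seeing the data. Above it, suitably weighted and tuned $l_1+l_2+TV$ logistic regression has a Dice score bounded away from zero, and we identify the limiting shape of its region. For constant coefficients on a box and the six-neighbor stencil, the best Dice score jumps from zero to one at $n^*$. Removing the $l_2$ term strictly increases the number of subjects needed.**

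***Index Terms*— Sparse classification, logistic regression, total variation, Markov random fields, Dice score, phase transition.**

## I. Introduction

A common task in neuroimaging is to locate the anatomy in which patients differ from controls. One approach fits a penalized classifier and reports the voxels with nonzero coefficients. An $l_1$ penalty produces the zeros, and a spatial penalty such as Graph Net (GN) [2] or TV [3], [4] is added to obtain coherent regions. Both belong to the much larger family of convex pairwise Markov random field penalties [5]. That family also contains Huber, log-cosh and power potentials, and all their mixtures.

Zhang, Cobzas, Wilman and Kong [1] compared four such models by the Dice overlap between the detected and true regions. They proposed $l_1+l_2+TV$ as the best choice. Their theory does not establish this ranking, because it gives only upper bounds, and these increase with the weight of the spatial penalty. The bounds are also proportional to the volume of the region, while their simulations recover much of a 1024-voxel region from 100 subjects. This leaves open how many subjects are needed, and whether a different potential could do better than TV.

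Other theory addresses related questions. Estimation bounds for TV are known in compressed sensing [6], scalar-on-image regression [7] and denoising [8], and TV denoising outperforms linear smoothers over TV balls [9]. Level sets of TV denoising have been analyzed under small deterministic noise [10] and under Gaussian noise in two dimensions [11]. These results concern prescribed estimators. The closest lower bound over a class of penalties that we know is due to Celentano and Montanari [12]. It concerns squared error and permutation-invariant penalties, and so excludes spatial regularization.

We optimize region detection over the potentials themselves. We work with two Gaussian populations of three-dimensional images, stationary finite-range noise, a polynomially sparse region of fixed shape, and vanishing Bayes error. For the pairwise penalties defined in Section II-B, there are three contributions:

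- we prove that no penalty, convex loss or tuning rule achieves a nonvanishing Dice score below an explicit sample size $n^*$;
- we find the limiting region of $l_1+l_2+TV$ logistic regression with a strong ridge term, and deduce that this model attains $n^*$, including the constant;
- we show that the other three models of [1] do not attain $n^*$. On a phantom of unequal blocks, they remain inconsistent at every fixed multiple of $n^*$, while $l_1+l_2+TV$ is consistent at a sufficiently large multiple.

The connection between TV, prescribed curvature and Cheeger sets is classical [10], [13]. From the random field Ising model we borrow two ideas: controlling noise by perimeter through coarse graining [14], and replacing small droplets by a symmetric effective field [15], [16]. The main new step constructs such a field for arbitrary convex potentials and proves cancellation for all of them at once.

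Section II gives the model and results. Section III discusses their scope, and the Appendix contains the proofs.

## II. Methods

### A. Sparse Classification

Let $\Lambda\subset\mathbb Z^3$ be a cube of $m$ voxels centered at the origin. There are $n$ subjects, half with label $y_i=1$ and half with $y_i=-1$. Their images are

$$\mathbf x_i=\mathbf x_0+\tfrac12y_i\Sigma\boldsymbol\beta^*+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim N(0,\Sigma)\ \text{independent}.\tag{1}$$

With equal class priors, the log odds given an image $\mathbf x$ are $\langle\mathbf x-\mathbf x_0,\boldsymbol\beta^*\rangle$. Thus the logistic model of [1] holds exactly. Let $X$ have rows $\mathbf x_i$. A penalized classifier solves

$$\min_{\boldsymbol\beta,b}\ \sum_{i=1}^n\mathcal L_i(\langle\mathbf x_i,\boldsymbol\beta\rangle+b)+R(\boldsymbol\beta),\tag{2}$$

where each $\mathcal L_i:\mathbb R\to\mathbb R$ is convex. Logistic regression uses $\mathcal L_i(x)=\log(1+e^{-y_ix})$.

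Write $I^*$ and $\tilde I$ for the supports of $\boldsymbol\beta^*$ and an estimate $\tilde{\boldsymbol\beta}$. Set $k=|I^*|$, $\tilde I_\pm=\{v:\pm\tilde\beta_v>0\}$, and

$$\operatorname{Dice}(\tilde{\boldsymbol\beta})=\frac{2|\tilde I\cap I^*|}{|\tilde I|+k}.$$

### B. Image-Based Penalties

Fix a finite stencil $\mathcal N=-\mathcal N\subset\mathbb Z^3\setminus\{0\}$ containing the six nearest-neighbor offsets. Write $v\sim v'$ if $v-v'\in\mathcal N$. Let $\mathcal W$ be the set of weights $\omega_d=\omega_{-d}\in[0,1]$, $d\in\mathcal N$, that equal one on those six offsets. Let $\omega^\circ\in\mathcal W$ vanish on all other offsets.

Extend coefficient images by zero outside $\Lambda$, and consider

$$R(\boldsymbol\beta)=\sum_{v\in\Lambda}\varphi(\beta_v)+\sum_{\{v,v'\}:\,v\sim v'}\psi_{v-v'}(\beta_v-\beta_{v'}).\tag{3}$$

The potentials $\varphi$ and $\psi_d=\psi_{-d}$ are finite, even and convex, and vanish at zero. We call $R$ *admissible* if it is positive for $\boldsymbol\beta\ne0$ and

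$$\psi_d'(0+)=\mu\omega_d\quad\text{for some }\mu\ge0,\ \omega\in\mathcal W.$$

We put $h=\varphi'(0+)$. No smoothness or growth condition is imposed.

GN uses $\psi_d(x)=\lambda_3\omega_dx^2$, and TV uses $\psi_d(x)=\lambda_3\omega_d|x|$. Taking $\varphi(x)=\lambda_1|x|+\lambda_2x^2$ gives the models (M1) $l_1+GN$, (M2) $l_1+l_2+GN$, (M3) $l_1+TV$ and (M4) $l_1+l_2+TV$. Those in [1] have $\omega=\omega^\circ$.

Every solution of (2) satisfies

$$X^T\mathbf u\in\partial R(\boldsymbol\beta)\quad\text{for some }\mathbf u\in\mathbb R^n\text{ with }\textstyle\sum_iu_i=0.\tag{4}$$

Let $\mathcal B$ be the random set of all $\boldsymbol\beta$ that satisfy (4) for some admissible $R$. A bound over $\mathcal B$ covers cross-validation and information criteria. It also covers an oracle that designs the loss and potentials using both the data and $I^*$.

### C. A Sharp Bound on the Number of Subjects

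All limits are taken as the linear size $r$ of the region tends to infinity.

*Assumption A:* $\Sigma_{vv'}=\Gamma(v-v')$ for a fixed, finitely supported covariance function $\Gamma$ on $\mathbb Z^3$, with $\sigma^2:=\sum_v\Gamma(v)>0$.

*Assumption B:* $\beta_v^*=af(v/r)$, where $a=a_r>0$. The fixed function $f$ is bounded, continuous and nonzero on a nonempty bounded open set $\Omega\subset\mathbb R^3$, and is zero elsewhere. The boundary of $\Omega$ has volume zero.

*Assumption C:* $\log k/\log m\to\gamma\in(0,1)$ and $a^2k\to\infty$.

Assumption A includes white noise smoothed by any finite kernel with nonzero sum. Assumption B allows several regions of different signs and strengths, and gives $k\sim|\Omega|r^3$. The last condition in Assumption C says that the Bayes error tends to zero, however slowly.

For a finite $A\subset\mathbb Z^3$ and a set $E\subset\mathbb R^3$ of finite volume, define

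$$\operatorname{Per}_\omega(A)=\sum_{d\in\mathcal N}\omega_d\,|\{v\in A:v+d\notin A\}|,\qquad P_\omega(E)=\frac12\sum_{d\in\mathcal N}\omega_d\,|D_d1_E|(\mathbb R^3).$$

Here $D_d=d\cdot\nabla$ is the distributional derivative. Let $\operatorname{sd}(A)^2=\sum_{v,v'\in A}\Gamma(v-v')$. The noise and the anatomy each determine a constant:

$$\kappa_\omega=\sup_{A\neq\emptyset}\frac{\operatorname{sd}(A)}{\operatorname{Per}_\omega(A)},\qquad \chi_\omega=\inf_{E:\,\int_Ef\ne0}\frac{P_\omega(E)}{|\int_Ef|}.$$

The second is a weighted Cheeger constant. Both are positive and finite by the isoperimetric inequality. They are continuous in $\omega$, since the perimeters are linear in $\omega$ and uniformly comparable. Set

$$L=\log(m/k),\qquad t^*=\min_{\omega\in\mathcal W}\kappa_\omega\chi_\omega,\qquad n^*=\frac{8(t^*)^2L}{\sigma^4a^2r^2}.\tag{5}$$

For example, $a=r^{-5/4}$ gives $n^*$ of order $k^{1/6}\log k$.

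**Theorem 1:** *Under Assumptions A–C, suppose $n/n^*\to c\in[0,\infty)$.*

*(a) If $c<1$, then $\sup_{\boldsymbol\beta\in\mathcal B}\operatorname{Dice}(\boldsymbol\beta)\to0$ in probability.*

*(b) If $c>1$, there are deterministic weights and tuning parameters for logistic M4, and a constant $D(c)>0$, such that $\mathbb P(\operatorname{Dice}(\tilde{\boldsymbol\beta})\ge D(c))\to1$. One can take $D(c)\to1$ as $c\to\infty$.*

*(c) Suppose $c>1$, $f$ is the indicator of an axis-parallel box, and $\mathcal N$ is the six-neighbor stencil. Then logistic M4 with weights $\omega^\circ$ can be tuned so that $\operatorname{Dice}(\tilde{\boldsymbol\beta})\to1$ in probability. The same holds for every stencil if $\Sigma$ is the identity and the box is the unit cube. In that case*

$$n^*=\frac{8\log(m/k)}{a^2r^2}.$$

*Remark 2:* Formula (5) balances two requirements. The slopes $h$ and $\mu$ must suppress all but $O(k)$ noise peaks. A large $h$ would also suppress the signal, so $\mu$ must do this work, and its minimum size is set by $\kappa_\omega$. The same slope charges every detected region for its perimeter, and $\chi_\omega$ determines when the signal can pay that charge. Part (a) shows that the behavior of the potentials away from zero cannot improve this balance.

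### D. Accuracy of Nonzero Coefficient Selection

The positive statements follow from a description of the selected region. For $A\subset\mathbb Z^3$, write $[A]=r^{-1}(A+[0,1)^3)$.

**Theorem 3:** *Under Assumptions A–C, suppose $n/n^*\to c\in[0,\infty)$. Fix $\omega\in\mathcal W$, $\rho>1$ and $\eta>0$. Fit logistic M4 with*

$$\lambda_3=\rho\kappa_\omega\sqrt{nL/2},\qquad\lambda_1=\eta\lambda_3/r,\qquad\lambda_2/m\to\infty.$$

*Put $\Theta=t^*\sqrt c/(\rho\kappa_\omega)$ and*

$$\mathcal J_\pm(E)=P_\omega(E)+\eta|E|\mp\Theta\int_Ef.\tag{6}$$

*Then, for each sign,*

$$\inf_{E\in\arg\min\mathcal J_\pm}\big|[\tilde I_\pm]\,\triangle\,E\big|\to0\quad\text{in probability}.$$

### E. Comparison of the Four Models

A *block phantom* consists of $N_b\ge2$ translates of an axis-parallel box, with disjoint closures. On these boxes $f$ takes positive constant values that are not all equal. The coefficient image simulated in [1] is built from four such blocks.

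**Theorem 4:** *Under Assumptions A–C, suppose $n/n^*\to c\in[0,\infty)$. The statements about M1–M3 below hold uniformly over convex losses, weights and admissible tuning parameters.*

*(a) The Dice scores of M1 and M2 tend to zero in probability. The same holds for all admissible penalties with $\mu=0$.*

*(b) The Dice score of M3 tends to zero in probability if $c<(1-\gamma/3)/(1-\gamma)$. This bound exceeds one.*

*(c) For a block phantom and every $c$, the Dice score of M3 is bounded away from one with probability tending to one. If $c$ is sufficiently large, suitably tuned logistic M4 has a Dice score tending to one in probability.*

*Remark 5:* Stability across folds does not certify accuracy. Take a block phantom with one strong block and sufficiently weak remaining blocks. The parameters in (6) can be chosen so that the strong block is the unique minimizer of $\mathcal J_+$ (Appendix G). By Theorem 3, the Dice score between any two balanced training folds of size $n$ then tends to one. Their Dice score against the truth tends to $2/(N_b+1)$.

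## III. Discussion

Under Assumptions A–C, the model recommended in [1] has a precise optimality property. With suitable stencil weights, it starts to detect the anatomy with as few subjects as any admissible penalty. On the six-neighbor stencil no reweighting is needed. The results also explain why two of its terms matter: smooth spatial potentials fail at every fixed multiple of $n^*$, and omitting the ridge term both delays detection and prevents recovery of unequal blocks.

The number $n^*$ is a limit for selection by the zeros of a pairwise penalized fit. It is not an information-theoretic limit. In white noise, scan statistics detect a cube with order $L/(a^2k)$ subjects [17], which is smaller by a factor of order $k^{1/3}$. Theorem 1 shows that redesigning the convex potentials cannot close this gap.

Thresholding after the fit, isotropic TV and higher-order penalties are not covered. Neither are bounded $a^2k$ or regions occupying a fixed fraction of the image. For general shapes, optimality concerns the onset of detection, and we do not claim that M4 maximizes the Dice score at every larger sample size.

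## Appendix: Proofs

Distances use the supremum norm. Unless stated otherwise, connectedness refers to $\sim$. The set $\partial W$ consists of the neighbors of $W$ outside $W$. For a field $x$, write $x(A)=\sum_{v\in A}x_v$. With $\operatorname{Per}=\operatorname{Per}_{\omega^\circ}$,

$$\operatorname{Per}\le\operatorname{Per}_\omega\le C\operatorname{Per},\qquad 6|A|^{2/3}\le\operatorname{Per}(A),\qquad |A|\le(\operatorname{diam}A+1)\operatorname{Per}(A).$$

Put $t=t^*\sqrt c$ and $\kappa_0=\min_\omega\kappa_\omega$, and fix $0<\varepsilon<\min(1,\kappa_0)/8$. Constants may depend on $\varepsilon$ and the model, but not on the potentials. We use Gaussian concentration, Bernstein's inequality and Dudley's entropy bound in their standard forms [18].

We also use two facts about finite-perimeter sets [19].

*Compactness.* If $\operatorname{Per}(A_r)=O(r^2)$, $|A_r|=O(r^3)$ and $\omega_r\to\omega$, then along a subsequence $[A_r]\to E$ in $L^1_{\rm loc}$, with

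$$P_\omega(E)\le\liminf r^{-2}\operatorname{Per}_{\omega_r}(A_r).\tag{7}$$

The inequality holds because the difference quotients of $1_{[A_r]}$ converge in distribution to $D_d1_E$.

*Approximation.* Every set of finite volume and perimeter is an $L^1$ limit of bounded polyhedral sets along which $P_\omega$ converges. This is polyhedral approximation combined with Reshetnyak's continuity theorem.

### A. The Optimality Equation

If $\boldsymbol\beta\ne0$ satisfies (4), then $\mathbf u\ne0$, because $R$ is minimized only at zero. Put $\mathbf w=\mathbf u/\|\mathbf u\|_2$. Divide $R$ by $\|\mathbf u\|_2\sqrt{2L}$, keeping the same notation for its potentials and slopes. Then

$$z_v=\zeta_v+\sum_{v'\sim v}F_{vv'},\qquad \zeta_v\in\partial\varphi(\beta_v),\quad F_{vv'}=-F_{v'v}\in\partial\psi_{v-v'}(\beta_v-\beta_{v'})\tag{8}$$

for $v\in\Lambda$. If $\Xi$ has rows $\boldsymbol\xi_i$, the data in this equation are

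$$z=s+\frac{\Xi^T\mathbf w}{\sqrt{2L}},\qquad s=\frac{\langle\mathbf y,\mathbf w\rangle\,\Sigma\boldsymbol\beta^*}{\sqrt{8L}}.$$

The signal $s$ is $O(1/r)$ and is supported in a ball of radius $O(r)$. By dominated convergence, uniformly in $A$,

$$s(A)=r^2\Big(\theta\int_{[A]}f+o(1)\Big),\qquad \theta=\frac{t^*\langle\mathbf y,\mathbf w\rangle}{\sqrt{n^*}},\qquad|\theta|\le t+o(1).\tag{9}$$

Summing (8) over a set $O\subset\Lambda$ cancels the internal flows $F$. Monotonicity of subgradients gives

$$z(O)\ge h|O|+\mu\operatorname{Per}_\omega(O)\quad\text{if $O$ is a union of components of }\{\beta>0\},\tag{10}$$

$$z(O)\le h|O|-\mu\operatorname{Per}_\omega(O)\quad\text{if $O$ is a finite component of }\{\beta\le0\},\tag{11}$$

$$z(O)\le h|O|+\mu\operatorname{Per}_\omega(O)\quad\text{if $\beta=0$ on }O\cup\partial O.\tag{12}$$

Components in (11) are taken in $\mathbb Z^3$, so finite ones lie in $\Lambda$. For M3, inequality (12) holds for every $O\subset\Lambda$.

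### B. Local Absorption

A *solution on $W$ with data $x$* is a triple $(\beta,\zeta,F)$ satisfying (8) on the finite set $W$, with $x$ in place of $z$. We think of $\zeta(W)$ as the part of the data absorbed inside $W$. Let $\mathcal C$ be the set of families $(\varphi,(\psi_d))$ with $h\le1$ and $\varphi$ superlinear.

**Lemma 6:** *Each family in $\mathcal C$ determines translation-covariant, odd functions $\alpha_W:\mathbb R^W\to\mathbb R$, which are 1-Lipschitz in the $l_1$ norm and have the following properties.*

*(a) A solution with data $x$ and $\beta>0$ on $\partial W$ satisfies $\zeta(W)\ge\alpha_W(x)$.*

*(b) If $\varphi=h|\cdot|+\lambda(\cdot)^2$ with $\lambda>0$, a solution with $\beta\le0$ on $\partial W$ satisfies $\zeta(W)\le\alpha_W(x)+h|W|$.*

*(c) Fix $W$ and $M$. For each integer $N\ge2$, the set $\mathcal C$ splits into at most $N^{CN}$ classes. Within a class, the functions $\alpha_W$ differ by at most $C/N$ on $[-M,M]^W$.*

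*Proof:* We start with a discrete $L^1$ comparison of the kind used in [20]. If two solutions satisfy $\beta>\beta'$ on $\partial W$, then

$$\zeta(W)\ge\zeta'(W)-\|x-x'\|_1.\tag{13}$$

Indeed, let $S=\{v\in W:\beta_v\le\beta_v'\}$. Along each edge leaving $S$, the difference of $\beta$ is strictly smaller than that of $\beta'$, so $F\le F'$. Hence $\zeta(S)-\zeta'(S)\ge x(S)-x'(S)$. On $W\setminus S$ we have $\zeta_v\ge\zeta'_v$, which proves (13).

For each constant boundary value $\delta$, a solution $(\beta^\delta,\zeta^\delta,F^\delta)$ exists, by minimizing the corresponding coercive convex function. By (13), $\zeta^\delta(W)$ is nondecreasing in $\delta$, however the solutions are chosen. Its limits $\alpha^\pm(x)$ as $\delta\to0^\pm$ are therefore finite and independent of those choices. They are 1-Lipschitz by (13), and $\alpha^-(x)=-\alpha^+(-x)\le\alpha^+(x)$.

Define $\alpha_W=(\alpha^++\alpha^-)/2$. By (13), positive boundary values give $\zeta(W)\ge\alpha^+(x)$, which proves (a). Nonpositive boundary values give $\zeta(W)\le\alpha^+(x)$. In case (b), the unique minimizer $\beta^\delta$ is continuous in $\delta$, and $|\zeta_v^\delta-2\lambda\beta_v^\delta|\le h$. Thus $\alpha^+-\alpha^-\le2h|W|$, which proves (b).

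For (c), we first bound the solutions. Take $\delta>0$ small enough that $\varphi'(\delta+)\le2$. Summing (8) over $\{\beta^\delta>\delta\}$ and over $\{\beta^\delta<0\}$ gives

$$\|\zeta^\delta\|_1\le\|x\|_1+2|W|.$$

Identify $\partial W$ with a single vertex. Positive flow never runs toward a larger value of $\beta^\delta$, so $\beta^\delta$ is constant along any directed cycle of positive flow. We may cancel such cycles, because $\partial\psi_d(0)$ is an interval containing zero. The remaining flow is acyclic, and so is bounded by $\|x-\zeta^\delta\|_1$. All entries of $\zeta^\delta$ and $F^\delta$ are now bounded by an integer $M'=M'(W,M)$.

Orient the edges, and call $(\lfloor N\zeta_v\rfloor,\lfloor NF_{vv'}\rfloor)$ the *pattern* of a solution. A pattern with entries in $[-M'N,M'N]$ is *realizable* if it arises for some data and some constant positive boundary value. Put two families in the same class if their realizable patterns agree.

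For two families in one class, the bounded solution above for the first is matched within $1/N$ by a solution for the second. The data of these solutions differ by $O(1/N)$. By (13), the second family has $\alpha^+(x)\le\zeta^\delta(W)+C/N$. Letting $\delta\downarrow0$ and exchanging the families gives the required approximation.

It remains to count the classes. The points where a potential has a subgradient in $[j/N,(j+1)/N)$ form an interval, and $O(N)$ such intervals are relevant. Realizability of a pattern is thus a system of strict or weak difference constraints on the values $\beta_v$, $\delta$ and $0$. Such a system is feasible exactly when no simple cycle has negative total bound, or zero total bound with a strict constraint.

There are at most $C^N$ ways to specify which intervals are empty and which ends are infinite, open or closed. Given this information, the class is determined by the signs of all signed sums of at most $|W|+2$ finite endpoints. These sums are at most $N^C$ linear forms in $O(N)$ variables. The count of faces of a hyperplane arrangement gives at most $N^{CN}$ sign vectors. ∎

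### C. Typical Noise

By compactness of $\mathcal W$, there is a finite family $\mathcal O$ of nonempty finite sets such that every $\omega$ has some $O\in\mathcal O$ with

$$\operatorname{sd}(O)\ge(1-\varepsilon)\kappa_\omega\operatorname{Per}_\omega(O).\tag{14}$$

Put $h_0=\varepsilon\kappa_0\min_{O\in\mathcal O}\operatorname{Per}(O)/|O|$. For $\nu\in\{1,1/3\}$, put $\vartheta_\nu=\sqrt{(1-\nu\gamma)/(1-\gamma)}$.

The next lemma supplies constants $\tau,M,J$. Let $K$ bound the diameter of finite connected sets with perimeter at most $MJ/\varepsilon$. For a field $g$ on $\Lambda$, let $g^\circ$ be $g$ clipped to $[-\tau,\tau]$, and set

$$H=\{v:|g_v|>\tau\},\qquad U=\{v\in\Lambda:\operatorname{dist}(v,H)\le K\}.$$

The components $W$ of $U$ are called *clusters*. Given a family in $\mathcal C$, define the effective field $q$ by placing the value

$$(g-g^\circ)(W)-\alpha_W(g)$$

at the lexicographically first site of each cluster $W$, and zero elsewhere.

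**Lemma 7:** *There are positive constants $\tau\le h_0/4$, $M,J,c_0$, and powers of two $\ell\in[m^{c_0},r^{1/40}]$, such that $g\sim N(0,\Sigma/(2L))$ has the following properties with probability tending to one.*

*(T1) $|g^\circ(A)|\le\varepsilon\operatorname{Per}(A)$ for all finite $A$.*

*(T2) $\|g\|_\infty\le M$, and every set of diameter at most $\ell^2$ contains at most $J$ sites of $H$.*

*(T3) For every family in $\mathcal C$ and every finite $A$,*

$$|q(A)|\le\operatorname{Per}(A)/\log m+CS_\ell(A).$$

*Here $S_\ell(A)$ counts the dyadic cubes of side $\ell$ that meet both $A$ and its complement.*

*(T4) For every $O\in\mathcal O$ and $\nu\in\{1,1/3\}$, at least $k^\nu m^{c_0}$ translates $O'\subset\Lambda$ of $O$, with disjoint neighborhoods $O'\cup\partial O'$, satisfy $g(O')\ge(1-\varepsilon)\vartheta_\nu\operatorname{sd}(O)$.*

*(T5) At most $k/\log m$ sets $O\subset\Lambda$ of diameter at most $K$ satisfy $|g(O)|>(1+\varepsilon)\operatorname{sd}(O)$.*

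*Proof:* Let $\Pi_j$ average over the family $\mathcal D_j$ of dyadic cubes of side $2^j$. The $L^1$ Poincaré inequality gives $\|(\Pi_j-\Pi_{j+1})1_A\|_1\le C2^j\operatorname{Per}(A)$. Telescoping yields, for every finitely supported field $x$,

$$|\langle x,\Pi_i1_A\rangle|\le C\operatorname{Per}(A)\sum_{j\ge i}4^{-j}\max_{Q\in\mathcal D_j}|x(Q)|.\tag{15}$$

There are $O(m)$ distinct sets $Q\cap\Lambda$.

*(T1).* Clipping is odd and 1-Lipschitz. Gaussian concentration and a union bound therefore give $|g^\circ(Q)|\le\min(\tau|Q|,C_1|Q|^{1/2})$ for all dyadic $Q$, where $C_1$ does not depend on $\tau$. The sum $\sum_j\min(\tau2^j,C_12^{-j/2})$ tends to zero with $\tau$. Choose $\tau$ small and apply (15) with $i=0$.

*(T2).* The bound on $\|g\|_\infty$ follows from $L\sim(1-\gamma)\log m$. Also $p:=\mathbb P(|g_v|>\tau)\le m^{-c_1}$ for some $c_1>0$. Take $\ell$ to be the largest power of two not exceeding $\min(r^{1/40},m^{c_1/12})$. Any $J$ sites include $J/C$ sites with independent values. The failure probability is at most $Cm(C\ell^6p)^{J/C}$, which tends to zero for large $J$. Under (T2), clusters have diameter at most a constant $K_1$.

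*(T3).* Set $q$ to zero on clusters of diameter above $K_1$, and on clusters where $|g|$ exceeds $M$. This changes nothing under (T2). Each $q_v$ is then a bounded, odd function of $g$ within a bounded distance of $v$. It has mean zero and is nonzero with probability $O(p)$.

Fix a dyadic cube $Q$, and put $V=p|Q\cap\Lambda|+\log m$ and $N=\lceil V^{1/3}\rceil$. Split the lattice into a bounded number of residue classes on which the $q_v$ are independent. For a fixed family of potentials, Bernstein's inequality gives

$$\mathbb P\big(|q(Q)|>C(\sqrt{Vx}+x)\big)\le Ce^{-x}.$$

In the same way, $|U\cap Q|\le CV$ with probability at least $1-m^{-2}$.

There are finitely many cluster shapes. Lemma 6(c) therefore supplies $N^{CN}$ representative families that approximate $\alpha_W$ for all shapes at once. Apply the tail bound to these representatives with $x=C'N\log m$, and take a union bound over representatives and cubes. For all families and all $Q$,

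$$|q(Q)|\le C\big(\sqrt{VN\log m}+N\log m+V/N\big)\le CV^{2/3}\log m.$$

If $|Q|\ge\ell^3$, then $V\le2\ell^{-3}\min(|Q|,m)\log m$. Hence the sum in (15) over $2^j\ge\ell$ is $O(\ell^{-2}\log^3m)$. Finally, $1_A$ equals its average on each unsplit cube of side $\ell$, and each split cube carries bounded total $|q|$. This proves (T3).

*(T4).* There are at least $m/C$ independent translates with disjoint neighborhoods. Each succeeds with probability $m^{-(1-\varepsilon)^2(1-\nu\gamma)+o(1)}$. Binomial concentration gives the claim for small $c_0$.

*(T5).* The expected count is at most $Cme^{-(1+\varepsilon)^2L}=o(k/\log m)$. ∎

The vector $\mathbf w$ depends on the data. The following lemma handles every such dependence. Its increment estimate is Schechtman's [21].

**Lemma 8:** *With probability tending to one, every unit vector $\mathbf w$ admits a decomposition*

$$\Xi^T\mathbf w/\sqrt{2L}=g+e,\qquad\|e\|_2^2\le\sqrt{nr/L}=o(r),$$

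*where both $g$ and $-g$ satisfy (T1)–(T5).*

*Proof:* Lemma 7 gives a symmetric Borel set $\mathcal T$ of such fields, with Gaussian probability at least $1/2$. Let $\Phi(\mathbf w)$ be the Euclidean distance from $\Xi^T\mathbf w/\sqrt{2L}$ to $\mathcal T$. Concentration about the median gives $\mathbb E\Phi(\mathbf w)\le C/\sqrt L$.

For unit vectors $\mathbf w,\mathbf w'$, the Gaussian vectors $\Xi^T(\mathbf w+\mathbf w')$ and $\Xi^T(\mathbf w-\mathbf w')$ are independent. Conditional on the first, $\Phi(\mathbf w)-\Phi(\mathbf w')$ is an odd Lipschitz function of the second. It is therefore sub-Gaussian with parameter $C\|\mathbf w-\mathbf w'\|_2/\sqrt L$.

Dudley's bound gives $\mathbb E\sup\Phi\le C\sqrt{n/L}$. By (5) and Assumption C, $n/L=o(r)$. Markov's inequality completes the proof. ∎

We call the event in Lemma 8 *good*. On it, $z=s+g+e$, and the next subsection is deterministic.

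### D. Large Components

Call a component of $\{\beta>0\}$ *large* if its diameter exceeds $\ell^2$, and *small* otherwise. Let $A$ be the union of the large components. A cluster $W$ is *full* if $\partial W\subset A$. Let $A'$ be the union of $A$ and all full clusters.

A cluster meeting or adjacent to $A$ has at least $\ell^2/C$ sites of $A$ within distance $\ell^2$. By (T2), each site is that close to only $O(1)$ clusters. Hence

$$|A'\cap U|\le C|A|/\ell^2.\tag{16}$$

Also by (T2), any ball of radius $O(r)$ contains $o(k)$ sites of $U$.

Let $T=\{v:|e_v|>\ell^{-3}\}$, and let $T^+$ be its $\ell^3$-neighborhood. Then $|T^+|\le C\ell^{15}\|e\|_2^2\le r^{3/2}$. Small components meeting $T$ lie in $T^+$.

**Lemma 9:** *On the good event, the following hold.*

*(a) If $h\ge h_0$, then $|\{\beta>0\}\cap I^*|=o(k)$.*

*(b) If $\mu\ge4\varepsilon$, every small component avoiding $T$ has diameter at most $K$ and lies in $U$. If also $h>\ell^{-3/2}$, then $|A|=o(k)$.*

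*(c) If $\mu\ge4\varepsilon$, $h\le\ell^{-3/2}$ and $\varphi$ is superlinear, then*

$$\mu\operatorname{Per}_\omega(A')+h|A\setminus U|+\mathcal G\le s(A')+2\varepsilon\operatorname{Per}(A')+o(r^2+|A|/r).\tag{17}$$

*Here*

$$\mathcal G=\sum_{v\in A\setminus U}(\zeta_v-h)+\sum_{W\ \mathrm{full}}\big(\zeta(W)-\alpha_W(z)\big)$$

*is a sum of nonnegative terms.*

*Proof:* (a) For a small component $O$ avoiding $T$, (10) gives $h|O|\le2\tau|O|+M|O\cap H|$. Since $h\ge4\tau$, we have $|O|\le C|O\cap H|$. Thus small components cover $o(k)$ sites of $I^*$. By (10) and (16), $h|A|\le2\tau|A|+\|e\|_2|A|^{1/2}$, so $|A|=o(r)$.

(b) For a small component $O$ avoiding $T$, we have $|(s+e)(O)|=o(\operatorname{Per}(O))$. By (10) and (T1),

$$\mu\operatorname{Per}(O)\le3\varepsilon\operatorname{Per}(O)+M|O\cap H|.\tag{18}$$

Therefore $O$ meets $H$ and has perimeter at most $MJ/\varepsilon$, which proves the first claim. Applying (10), (T1) and (16) to $A$ gives

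$$h|A|\le C|A|/\ell^2+\|e\|_2|A|^{1/2}.$$

If $h>\ell^{-3/2}$, it follows that $|A|\le4\ell^3\|e\|_2^2=o(k)$.

(c) The terms of $\mathcal G$ are nonnegative by monotonicity and Lemma 6(a). We first show that $A'$ splits few cubes, and then sum the optimality equation.

*Step 1: Counting cubes.* Let $O$ be a component of $\{\beta\le0\}$ that has diameter at most $20\ell$ and avoids $T$. Then $h|O|=o(\operatorname{Per}(O))$, so (11) gives (18) again. Hence $O\subset U$.

Call a dyadic cube $Q$ of side $\ell$ *mixed* if its concentric triple $3Q$ meets both $A$ and $\mathbb Z^3\setminus(A\cup U)$. Let $\mathcal M$ be the number of mixed cubes. We claim that

$$\mathcal M\le C\operatorname{Per}(A')/\ell+r^{3/2}.\tag{19}$$

At most $r^{3/2}$ cubes meet $T^+$. For any other mixed cube, choose $v\in3Q\setminus(A\cup U)$. Part (b) shows that $\beta_v\le0$. The component of $v$ in $\{\beta\le0\}$ has diameter greater than $20\ell$, since otherwise it would lie in $U$.

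Thus both $A$ and its complement contain paths crossing the cubic annulus between distances $3\ell$ and $10\ell$ from $v$. Divide this annulus into shells whose thickness is the range of the stencil. Both paths meet every shell. Each shell is connected by nearest-neighbor edges, and all but $O(1)$ shells avoid $U$. Each shell avoiding $U$ therefore contains a nearest-neighbor boundary edge of $A'$. This gives at least $\ell/C$ such edges near $Q$. Each edge is counted for $O(1)$ cubes, which proves (19).

Every site of $A'$ is within bounded distance of $A$. Every nonfull cluster has a boundary site outside $A\cup U$. Consequently, each cube split by $A'$ is mixed, and each nonfull cluster meeting $A$ meets a mixed cube. The numbers of these cubes and clusters are $O(\mathcal M)$.

*Step 2: Summation.* Every edge leaving $A'$ starts in $A$ and ends at a site with $\beta\le0$. Summing (8) over $A'$ gives

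$$z(A')\ge\mu\operatorname{Per}_\omega(A')+h|A\setminus U|+\mathcal G+\sum_{W\ \mathrm{full}}\alpha_W(z).$$

We have dropped the nonnegative values $\zeta_v$ at sites of $A$ in nonfull clusters.

By the Lipschitz property and (16), removing $e(A')$ and replacing each $\alpha_W(z)$ by $\alpha_W(g)$ costs at most

$$2\|e\|_2|A'|^{1/2}+C|A|/(r\ell^2)=o(r^2+|A|/r).$$

By the definition of $q$ and Step 1,

$$g(A')-\sum_{W\ \mathrm{full}}\alpha_W(g)=g^\circ(A')+q(A')+O(\mathcal M).$$

Now (T1), (T3) and (19) give (17). ∎

### E. Proof of the Lower Bounds

*Theorem 1(a) and Theorem 4(a), (b).* Since the good event has probability tending to one, it suffices to exclude a sequence of good outcomes and estimates with Dice score bounded below. Along such a sequence, $|\tilde I|=O(k)$. After changing the signs of $\boldsymbol\beta$ and $\mathbf u$ if necessary, $|\tilde I_+\cap I^*|/k$ is bounded below. Lemma 9(a) then forces $h<h_0$.

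Choose $O$ as in (14), and consider the translates in (T4) with $\nu=1$. Only $O(k)$ of their neighborhoods meet $\tilde I$. Only $o(r)$ translates have $|e(O')|>\varepsilon\operatorname{sd}(O)/2$. Applying (12) to a remaining translate gives

$$h|O|+\mu\operatorname{Per}_\omega(O)\ge(1-3\varepsilon)\vartheta_\nu\kappa_\omega\operatorname{Per}_\omega(O).$$

For M3 there is no need to avoid $\tilde I$, so the same argument works with $\nu=1/3$. Since $h<h_0$,

$$\mu\ge(1-4\varepsilon)\vartheta_\nu\kappa_\omega\ge\kappa_0/2\ge4\varepsilon.\tag{20}$$

This is impossible when $\mu=0$, which proves Theorem 4(a).

Lemma 9(b) now shows that $|A\cap I^*|/k$ is bounded below and that $h\le\ell^{-3/2}$. Add $(|x|-1-\|\boldsymbol\beta\|_\infty)_+^2$ to $\varphi(x)$. This makes it superlinear without changing $h$ or (8), so (17) applies. In particular, $\operatorname{Per}(A')=O(r^2)$.

Pass to a subsequence along which $\omega$ and $\theta$ converge and $[A']\to E$ locally, where $0<|E|<\infty$. By (7), (9), (17) and (20),

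$$\big((1-4\varepsilon)\vartheta_\nu\kappa_\omega-2\varepsilon\big)P_\omega(E)\le\theta\int_Ef\le\frac{t}{\chi_\omega}P_\omega(E).\tag{21}$$

Therefore $\sqrt c\ge(1-4\varepsilon-2\varepsilon/\kappa_0)\vartheta_\nu$. If $c<\vartheta_\nu^2$, this is a contradiction for small $\varepsilon$. Both remaining claims follow.

*Theorem 4(c), negative part.* Suppose that M3 estimates on good outcomes have Dice scores tending to one. We may assume $\theta\ge0$. Since $f\ge0$, the first inequality in (21), applied to $-\boldsymbol\beta$, shows that $|\tilde I_-\cap I^*|=o(k)$. Thus (20) and (17) hold for $\boldsymbol\beta$, and $[A']\to\Omega$.

Inequality (17) bounds $\mu$ and $hr$. Pass to limits, writing $\bar h=\lim hr$. We obtain

$$(\mu-2\varepsilon)P_\omega(\Omega)+\bar h|\Omega|\le\theta\int f.\tag{22}$$

In particular, $\theta>0$.

Let $B$ be the voxel set of a fixed block with the largest value $f_{\max}$. Since $\mathbb E\|\Xi1_B\|_2^2/L=O(nk/L)=o(r^4)$, we may include in the good event the bound $z(B)=s(B)+o(r^2)$ for all $\mathbf w$. Apply (12) to $B$, pass to the limit and multiply by $N_b$. This gives

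$$\theta f_{\max}|\Omega|\le\mu P_\omega(\Omega)+\bar h|\Omega|.$$

Together with (20) and (22), it implies $(1-4\varepsilon/\kappa_0)f_{\max}|\Omega|\le\int f$. The block values are not all equal, so this fails for small $\varepsilon$. ∎

### F. Proof of Theorem 3

*Step 1: The residual vector.* Let $X_c$ have rows $\mathbf x_i-\mathbf x_0$. With probability tending to one, $\|X_c\|_{\rm op}^2=O(m)$, and we add this to the good event. Compare (2) at the solution and at zero, using $\log(1+e^{-x})\ge\log2-x/2$. This gives $\lambda_2\|\tilde{\boldsymbol\beta}\|_2^2\le\langle\mathbf y,X_c\tilde{\boldsymbol\beta}\rangle/2$. Hence

$$\|X_c\tilde{\boldsymbol\beta}\|_2\le Cm\sqrt n/\lambda_2=o(\sqrt n).$$

Let $\pi_i$ be the fitted linear predictors. The logistic residuals in (4) satisfy $u_i':=y_i/2-u_i=\frac12\tanh(\pi_i/2)$ and $\sum_iu_i'=0$. Thus

$$\|\mathbf u'\|_2^2\le\tfrac14\langle\mathbf u',\boldsymbol\pi\rangle=\tfrac14\langle\mathbf u',X_c\tilde{\boldsymbol\beta}\rangle,$$

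and $\|\mathbf u-\mathbf y/2\|_2=o(\sqrt n)$. The normalization of Appendix A therefore applies, with

$$\theta\to t,\qquad\mu\to\rho\kappa_\omega,\qquad h=\eta\mu/r.$$

We treat $\tilde I_+$. The other sign is symmetric. Take $1+\varepsilon<\rho$. Inequality (17) gives $\operatorname{Per}(A')=O(r^2)$ and $|A'|=O(r^3)$, with eventual bounds independent of $\varepsilon$.

*Step 2: Small components.* A small component $O$ avoiding $T$ has diameter at most $K$. By (10),

$$g(O)\ge\mu\operatorname{Per}_\omega(O)-o(1)>(1+\varepsilon)\operatorname{sd}(O).$$

By (T5), (16) and the bound on $T^+$, we obtain $|\tilde I_+\triangle A'|=o(k)$.

*Step 3: A competing region.* Fix a bounded polyhedral set $E_0$. Let $B$ consist of $rE_0\cap\mathbb Z^3$ and all clusters meeting it. Only $O(r^2/\ell^2)$ cubes of side $\ell$ lie near $r\,\partial E_0$, and each meets $O(1)$ clusters. Hence $[B]\to E_0$ and $r^{-2}\operatorname{Per}_\omega(B)\to P_\omega(E_0)$. Also $q(B)=o(r^2)$ by (T3).

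TV flows satisfy $|F_{vv'}|\le\mu\omega_{v-v'}$, so

$$z(B)\le\zeta(B)+\mu\operatorname{Per}_\omega(B).\tag{23}$$

We bound $\zeta(B)$ in three parts.

- Sites of $A\setminus U$ and full clusters are accounted for by $\mathcal G$, whose terms are nonnegative.
- Sites outside $U$ with $\beta_v\le0$ have $\zeta_v\le h$. Clusters with $\beta\le0$ on their boundary are covered by Lemma 6(b).
- Every remaining site outside $U$ lies in $T^+$. Every remaining cluster meets a mixed cube or is adjacent to $T^+$. These cases involve $O(\mathcal M+r^{3/2})=o(r^2)$ sites, on which $|z_v|$ and $|\zeta_v|$ are at most $C+|e_v|$.

Use $|\alpha_W(z)|\le\sum_{v\in W}|z_v|$ for the remaining clusters, and $\sum_{v\in B}|e_v|=o(r^2)$. We find

$$\zeta(B)\le h|B|+\mathcal G+\sum_{W\subset B}\alpha_W(z)+o(r^2).$$

On the other hand, the Lipschitz property of $\alpha_W$ gives

$$z(B)-\sum_{W\subset B}\alpha_W(z)=s(B)+g^\circ(B)+q(B)+o(r^2)\ge s(B)-\varepsilon\operatorname{Per}(B)-o(r^2).$$

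Substitute these two bounds in (23) and add (17). The term $\mathcal G$ cancels, leaving

$$(\mu-2\varepsilon)\operatorname{Per}_\omega(A')+h|A'|-s(A')\le(\mu+\varepsilon)\operatorname{Per}_\omega(B)+h|B|-s(B)+o(r^2).\tag{24}$$

*Step 4: The limit.* The functional $\mathcal J_+$ has a minimizer by compactness and lower semicontinuity. It also has a minimizing sequence of bounded polyhedral sets.

Suppose the theorem fails. For each small $\varepsilon$, there are then good outcomes with arbitrarily large $r$ for which $[\tilde I_+]$ stays a fixed distance from all minimizers. Choose a diagonal sequence with $\varepsilon\to0$, along which Step 2 holds and the error in (24) is $o(r^2)$ for each member of the polyhedral sequence. Pass to a subsequence with $[A']\to E$ locally and $|[A']|\to V$.

Dividing (24) by $\mu r^2$ and using (7) and (9) gives

$$\mathcal J_+(E)+\eta(V-|E|)\le\min\mathcal J_+.$$

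Since $V\ge|E|$, the set $E$ is a minimizer and $V=|E|$. The convergence therefore holds in $L^1$. By Step 2, this contradicts the choice of outcomes. ∎

### G. Proof of the Positive Statements

By Theorem 3, it remains to examine the minimizers of (6). Write $P=P_{\omega^\circ}$.

*Theorem 1(b).* Choose $\omega$ attaining $t^*$ and $1<\rho<\sqrt c$, so that $\Theta>\chi_\omega$. For small $\eta$, one of $\mathcal J_\pm$ has a negative minimum $-j_0$. Each of its minimizers satisfies $|E\cap\Omega|\ge j_0/(\Theta\|f\|_\infty)$. Every minimizer of either functional satisfies $|E|\le\Theta\|f\|_1/\eta$. These bounds give $D(c)>0$.

For large $c$, take $\omega=\omega^\circ$, $\rho=2$ and $\eta=\sqrt\Theta$. Choose polyhedral sets $E_1\supset\{f>0\}$ and $E_2$ compactly contained in $\{f>0\}$. Compare a minimizer $E$ of $\mathcal J_+$ with $E\cap E_1$ and with $E\cup E_2$. This gives

$$\eta|E\setminus E_1|\le P(E_1),\qquad\big(\Theta\inf_{E_2}f-\eta\big)|E_2\setminus E|\le P(E_2).$$

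By Assumption B, $|E_1\setminus E_2|$ can be made arbitrarily small. Hence all minimizers approach $\{f>0\}$ as $c\to\infty$. The same holds for the other sign, so we can take $D(c)\to1$.

*Theorem 1(c).* Let the box have sides $b_1,b_2,b_3$, and put $\chi=\sum_i2/b_i$. Slicing along the coordinate directions gives

$$P(E)\ge\chi|E\cap\Omega|,\tag{25}$$

with equality for $E=\Omega$. Thus $\chi_{\omega^\circ}=\chi$. If $\Theta>\chi+\eta$, then

$$\mathcal J_+(E)\ge-(\Theta-\chi-\eta)|E\cap\Omega|+\eta|E\setminus\Omega|,$$

so $\Omega$ is the unique minimizer. The unique minimizer of $\mathcal J_-$ is empty. When $\omega^\circ$ attains $t^*$, such parameters exist for every $c>1$. This settles the six-neighbor case.

For white noise and the unit cube, $\kappa_{\omega^\circ}=1/6$ and $\chi=6$. For any $\omega$, a single voxel gives $\kappa_\omega\ge1/\sum_d\omega_d$. Slicing in direction $d$ gives $|D_d1_E|(\mathbb R^3)\ge2|E\cap\Omega|$, and hence $\chi_\omega\ge\sum_d\omega_d$. Therefore $t^*=1$, and $\omega^\circ$ attains it for every stencil.

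*Theorem 4(c), positive part.* The blocks are separated. There is therefore a compactly supported Lipschitz vector field $Y$, with coordinates bounded by one, whose outward normal component equals one on $\partial\Omega$. To construct it, take each coordinate affine on each block, clip it to $[-1,1]$, and apply disjoint cutoffs. For weights $\omega^\circ$,

$$\mathcal J_+(E)\ge\int_E(\operatorname{div}Y+\eta-\Theta f),$$

with equality for $E=\Omega$. Fix $\eta>\|\operatorname{div}Y\|_\infty$. For large $c$, the integrand is negative on $\Omega$ and positive outside it. Hence $\Omega$ is the unique minimizer, and the minimizer of $\mathcal J_-$ is empty.

*Remark 5.* Let the strong block have value one. Take $\Theta>\chi+\eta$, and let all other values be smaller than $\eta/\Theta$. Inequality (25), applied to the strong block, shows that it is the unique minimizer of $\mathcal J_+$. ∎

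## References

[1] L. Zhang, D. Cobzas, A. H. Wilman, and L. Kong, "Significant anatomy detection through sparse classification: A comparative study," *IEEE Trans. Med. Imag.*, vol. 37, no. 1, 2018.

[2] L. Grosenick, B. Klingenberg, K. Katovich, B. Knutson, and J. E. Taylor, "Interpretable whole-brain prediction analysis with GraphNet," *NeuroImage*, vol. 72, 2013.

[3] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight, "Sparsity and smoothness via the fused lasso," *J. Roy. Statist. Soc. B*, vol. 67, 2005.

[4] M. Dubois *et al.*, "Predictive support recovery with TV-Elastic Net penalty and logistic regression: An application to structural MRI," in *Proc. PRNI*, 2014.

[5] C. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Trans. Image Process.*, vol. 2, 1993.

[6] D. Needell and R. Ward, "Near-optimal compressed sensing guarantees for total variation minimization," *IEEE Trans. Image Process.*, vol. 22, 2013.

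[7] X. Wang and H. Zhu, "Generalized scalar-on-image regression models via total variation," *J. Amer. Statist. Assoc.*, vol. 112, 2017.

[8] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," in *Proc. COLT*, 2016.

[9] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *Proc. NIPS*, 2016.

[10] A. Chambolle, V. Duval, G. Peyré, and C. Poon, "Geometric properties of solutions to the total variation denoising problem," *Inverse Problems*, vol. 33, 2017.

[11] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[12] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[13] F. Alter, V. Caselles, and A. Chambolle, "A characterization of convex calibrable sets in $\mathbb R^N$," *Math. Ann.*, vol. 332, 2005.

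[14] D. S. Fisher, J. Fröhlich, and T. Spencer, "The Ising model in a random magnetic field," *J. Statist. Phys.*, vol. 34, 1984.

[15] J. Z. Imbrie, "The ground state of the three-dimensional random-field Ising model," *Commun. Math. Phys.*, vol. 98, 1985.

[16] J. Bricmont and A. Kupiainen, "Phase transition in the 3d random field Ising model," *Commun. Math. Phys.*, vol. 116, 1988.

[17] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, vol. 39, 2011.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge Univ. Press, 2012.

[20] H. Brezis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *J. Math. Soc. Japan*, vol. 25, 1973.

[21] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, vol. 200, 2006.
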